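# How Much Prior Adjustment Does Double Robust Bayesian Inference Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double robust Bayesian procedure of Breunig, Liu and Yu (2025) adds a random multiple of the estimated Riesz representer to the prior and then corrects the posterior of the average treatment effect. Their algorithm gives the multiplier a standard deviation of order $\log n/\sqrt n$, whereas their primitive conditions require a polynomially larger one. We show that the larger scale is necessary. Consider binary outcomes, $p$ uniform covariates, an outcome regression of Hölder smoothness above $p/2$, and a class of nearly rate-optimal Gaussian priors that includes their rescaled squared exponential prior. We find the worst-case error of the corrected posterior, up to $n^{o(1)}$ factors, as a function of the scale and tail of the multiplier. If the propensity score has smoothness below $p/2$, worst-case coverage at the recommended scale tends to zero, even when both pilot estimators equal the truth. The lower bound extends to arbitrary priors whose posterior fits the regression at a nearly minimax rate and reproduces a treated–control contrast. Exponential tails repair the procedure at the recommended scale. A Bernstein–von Mises theorem centered at the doubly robust estimator then needs only consistency of the posterior and of the estimated weights.

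**Keywords:** Average treatment effects, double robustness, Bernstein–von Mises theorem, prior adjustment, lower bounds, Gaussian processes.

## 1 Introduction

This paper determines how large the prior adjustment must be in the procedure of Breunig, Liu and Yu (2025), henceforth BLY. The procedure targets the average treatment effect (ATE) on a binary outcome. It models the conditional log odds as $W+\lambda\hat\gamma$, where $W$ has a nonparametric prior, $\hat\gamma$ is the estimated Riesz representer and $\lambda\sim N(0,\sigma_n^2)$. A correction built from pilot estimators is then subtracted from each posterior draw of the ATE.

Two very different choices of $\sigma_n$ are in use. Proposition 4.1 of BLY, which builds on Ray and van der Vaart (2020), requires $\sigma_n$ to exceed the nonparametric estimation rate. Their Algorithm 1 takes $\sigma_n$ of order $\log n/\sqrt n$. This is close to the choice $\sigma_n\asymp n^{-1/2}$ of Ray and Szabó (2019), who match the posterior spread of the ATE and report that much larger values hurt in small samples. The question is whether the theory can be improved to cover the small scale.

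It cannot. Let the outcome regression and the propensity score have Hölder smoothness $s_m$ and $s_\pi$ in dimension $p$. Give $\lambda$ tails like $\exp(-|\lambda/\sigma_n|^q/q)$, where $1\le q\le2$ and $n^{-1/2}\lesssim\sigma_n\lesssim1$. Define

$$
k_n=n^{\frac{p}{2s_m+p}},\qquad \varepsilon_n=\sqrt{k_n/n},\qquad 
\Delta_n=\min\Big\{k_n^{1/2-s_\pi/p},\ \frac{k_n^{1-1/q}}{\sqrt n\,\sigma_n}\Big\}. \tag{1.1}
$$

For $s_m>p/2$ and the nearly rate-optimal Gaussian priors of Section 4, the worst-case error of the corrected posterior is $(1+\Delta_n)/\sqrt n$, up to $n^{o(1)}$ factors (Theorem 4.1). If $s_\pi<p/2$, a Gaussian multiplier therefore has critical scale $\varepsilon_n$. At the recommended scale, the credible interval can miss the ATE by $n^{-(s_m+s_\pi)/(2s_m+p)+o(1)}$, which is polynomially more than its length. This happens throughout the part of the double robustness region $\sqrt{s_ms_\pi}>p/2$ where $s_\pi<p/2$, and even with oracle pilots.

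The obstruction is not special to Gaussian processes. Theorem 3.2 allows any prior for $W$, including one selected from a long list after seeing the data. When $\Delta_n$ grows polynomially, a posterior that fits the regression at a nearly minimax rate and reproduces a simple treated–control contrast must misplace the ATE at some distributions. Informally, $W$ absorbs the smooth part of $\hat\gamma$, so $\lambda$ acts only through a small rough part, of size $\delta$. Removing a confounded signal of size $\rho$ requires $\lambda\approx\rho/\delta$, which can be far larger than $n^{-1/2}$.

There is a simple repair. With $q=1$ the recommended scale suffices, and a Bernstein–von Mises (BvM) theorem centered at the doubly robust estimator holds whenever the posterior and $\hat\gamma$ are consistent (Theorem 3.1). The posterior rate, stochastic equicontinuity and prior stability assumptions of BLY are then unnecessary.

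Failures of Bayesian methods that ignore the propensity score go back to Robins and Ritov (1997); see also Ritov et al. (2014) and Hahn et al. (2018). Bickel and Ritov (2003) study the conflict between optimal function estimation and efficient plug-in estimation. Castillo (2012) and Castillo and Rousseau (2015) exhibit posterior bias for particular priors. Our bound concerns a procedure that uses the propensity score twice in order to remove such bias. Yiu et al. (2025) and Sert et al. (2025) give sufficient conditions for other posterior corrections. To our knowledge, no earlier result identifies the necessary scale of the adjustment.

Several ingredients of the proofs are borrowed. Perturbing both nuisance functions with the same random signs comes from Robins et al. (2009). Our change of measure resembles information bounds in adaptive data analysis (Russo and Zou, 2016). Rosa (2026) develops Stein's method for semiparametric BvM theorems and identifies the prior's contribution to the bias; Theorem 3.1 uses a one-dimensional version of that idea. The bounded influence of exponential-tailed priors is classical (Pericchi and Smith, 1992). The main new step is Lemma B.1. It shows that the posterior misses the signs even though they are encoded in the treatment assignments and in the adjusted prior.

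## 2 Setup and Procedure

### 2.1 Setup

We observe i.i.d. vectors $Z_i=(Y_i,D_i,X_i)$, $i\le n$, with $Y_i,D_i\in\{0,1\}$ and $X_i$ uniform on $[0,1]^p$. Let $\Psi(t)=1/(1+e^{-t})$ and $m_\eta=\Psi(\eta)$. The propensity score is $\pi_0(x)=P_0(D=1\mid X=x)$, and the conditional mean is $m_0(d,x)=\Psi(\eta_0(d,x))$. Write $\bar m=m(1,\cdot)-m(0,\cdot)$. Under unconfoundedness the ATE is $\tau_0=\int\bar m_0(x)\,dx$. Its Riesz representer and efficient influence function are

$$
\gamma_0(d,x)=\frac d{\pi_0(x)}-\frac{1-d}{1-\pi_0(x)},\qquad \tilde\tau_0=\bar m_0+\gamma_0(Y-m_0)-\tau_0,
$$

and $\mathrm v_0=P_0\tilde\tau_0^2$. We write $\mathbb P_n$ for the sample average, $\|\phi\|_n^2=\mathbb P_n\phi^2$ and $\|\phi\|_2^2=\sum_d\int\phi(d,x)^2dx$.

Let $\mathcal C^s$ be the Hölder space on $[0,1]^p$. For functions of $(d,x)$, we take the larger of the two norms. Fix $s_m,s_\pi>0$, $B>1$ and $\bar\pi\in(0,1/2)$, and set

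$$
\Theta=\{\theta=(\eta_0,\pi_0):\ \|\eta_0\|_{\mathcal C^{s_m}}<B,\ \|\pi_0\|_{\mathcal C^{s_\pi}}<B,\ \bar\pi<\pi_0<1-\bar\pi\}.
$$

We give $\Theta$ the topology of these norms and call $\theta$ *smooth* if its components are infinitely differentiable. The closure $\Theta^\circ$ of the smooth points in $\Theta$ is an open subset of a Banach space.

### 2.2 The Adjusted Prior and the Corrected Posterior

Let $\hat m$ and $\hat\pi\in(0,1)$ be pilot estimators, and let $\hat\gamma$ be the Riesz representer of $\hat\pi$. The prior is $\eta=W+\lambda\hat\gamma$, where $W$ is a measurable process with bounded paths and law $\Pi$, which may depend on $n$. The multiplier $\lambda$ is independent of $W$, with density proportional to $e^{-V}$, where

$$
V(\lambda)=q^{-1}(1+\lambda^2/\hat\sigma^2)^{q/2},\qquad 1\le q\le2 .
$$

The scale $\hat\sigma$ is either $\sigma_n$ or $\sigma_n/\Gamma_n$, where $\Gamma_n=\mathbb P_n|\hat\gamma|\ge1$. Throughout, $n^{-1/2}\lesssim\sigma_n\lesssim1$. Algorithm 1 of BLY uses $q=2$ and the *default scale* $\hat\sigma=\log n/(\sqrt n\,\Gamma_n)$. Differentiation gives

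$$
0<V''\le\hat\sigma^{-2},\qquad 
\tfrac12|\lambda/\hat\sigma|^{q-1}1\{|\lambda|\ge\hat\sigma\}\le\hat\sigma|V'(\lambda)|\le|\lambda/\hat\sigma|^{q-1}. \tag{2.1}
$$

With $\ell_n(\eta)=n\mathbb P_n[Y\eta-\log(1+e^\eta)]$, the posterior is proportional to $e^{\ell_n(\eta)-V(\lambda)}\,\Pi(dW)\,d\lambda$. Let $M_i=e_i/\sum_je_j$, with independent standard exponential $e_i$, be Bayesian bootstrap weights. The corrected draw of BLY is

$$
\check\tau_\eta=\sum_{i=1}^nM_i\bar m_\eta(X_i)-\mathbb P_n\big[\bar m_\eta-\bar{\hat m}-\hat\gamma(m_\eta-\hat m)\big].
$$

Its exact posterior quantiles at levels $\alpha/2$ and $1-\alpha/2$ are the endpoints of the credible interval $\mathcal C_n(\alpha)$. We also use the doubly robust estimator and the weighted residual

$$
\hat\tau=\mathbb P_n[\bar{\hat m}+\hat\gamma(Y-\hat m)],\qquad \mathcal R_\eta(g)=\mathbb P_n[g\,(Y-m_\eta)].
$$

The symbol $\mathsf P=\mathsf P_\theta$ denotes the joint law of the pilots, the sample and one posterior draw. Conditioning on $Z^{(n)}$ includes the pilots. Stochastic order symbols and the phrase "with high probability" (w.h.p.) are uniform over $\Theta$, except in statements about a fixed $\theta$. The *BvM property* holds at $\theta$ if the posterior law of $\sqrt n(\check\tau_\eta-\hat\tau)$ converges weakly in probability to $N(0,\mathrm v_0)$.

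## 3 Main Theoretical Results

### 3.1 The Bias of the Corrected Posterior

The corrected posterior differs from the doubly robust estimator by centered noise and the prior score of $\lambda$.

**Lemma 3.1.** *For any prior $\Pi$ and any pilots,*

$$
\sqrt n(\check\tau_\eta-\hat\tau)=G_n-\sqrt n\,\mathcal R_\eta(\hat\gamma)=G_n+S_n-V'(\lambda)/\sqrt n,
$$

*where $G_n$ and $S_n$ have posterior mean zero. Their posterior second moments are at most $1$ and $\|\hat\gamma\|_n^2/4+1/(n\hat\sigma^2)$, respectively.*

For $q=2$, the posterior mean of $\check\tau_\eta$ is thus exactly $\hat\tau-\mathbb E[\lambda\mid Z^{(n)}]/(n\hat\sigma^2)$.

**Theorem 3.1.** *Fix $\theta\in\Theta$. The prior $\Pi$ and the pilots may depend on the sample in any way. Suppose that $n\sigma_n^2\to\infty$, $\|\hat\gamma-\gamma_0\|_n=o_{\mathsf P}(1)$ and*

$$
\frac1n\sum_{i=1}^n\sum_{d=0}^1(m_\eta-m_0)^2(d,X_i)=o_{\mathsf P}(1). \tag{3.1}
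$$

*Then the posterior law of $\sqrt n(\check\tau_\eta-\hat\tau)+V'(\lambda)/\sqrt n$ converges weakly in probability to $N(0,\mathrm v_0)$. In particular, the BvM property holds if $V'(\lambda)=o_{\mathsf P}(\sqrt n)$, and this condition is automatic when $q=1$.*

For $q=2$, the condition on $V'$ amounts to Assumption 4(i) of BLY. Our negative results do not contradict their theorems. They show that this assumption can fail at the default scale.

### 3.2 Assumptions

**Assumption 1** (Pilots). Either $(\hat m,\hat\pi)=(m_0,\pi_0)$, or the pilots are computed from an independent finite i.i.d. sample from $P_0$. For some $c,C>0$,

$$
\|\hat\gamma-\gamma_0\|_\infty=O_{\mathsf P}(r_n),\qquad \|\hat m-m_0\|_2=O_{\mathsf P}(\varepsilon_n\log^Cn),\qquad \sqrt n\,r_n\varepsilon_n\lesssim n^{-c}.
$$

**Assumption 2** (Prior rate). The prior $\Pi$ is deterministic. For some $1\le\kappa_n=n^{o(1)}$, the following hold for large $n$, with $\bar\varepsilon_n=\kappa_n\varepsilon_n$ and $t_n=n\bar\varepsilon_n^2$.

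(i) $\Pi(\|W-f\|_\infty<\bar\varepsilon_n)\ge e^{-t_n}$ whenever $\|f\|_{\mathcal C^{s_m}}<B$.

(ii) For each $C>1$ there are sets $\mathcal B_n$ with $\Pi(\mathcal B_n^c)\le e^{-Ct_n}$ that can be covered by $e^{O(t_n)}$ uniform balls of radius $3\bar\varepsilon_n$.

*Discussion of Assumptions:* Oracle pilots satisfy Assumption 1 for all $s_m$ and $s_\pi$. Pilots that attain the rates in Proposition 4.1 of BLY uniformly over $\Theta$ satisfy it when $\sqrt{s_ms_\pi}>p/2$. Assumption 2 is the standard condition for contraction at rate $\bar\varepsilon_n$ (Ghosal and van der Vaart, 2017). It is not used in Theorem 3.2.

Given the pilots, $\hat\tau-\tau_0-\mathbb P_n\tilde\tau_0$ averages i.i.d. terms with mean $-P_0[(\hat\gamma-\gamma_0)(\hat m-m_0)]$ and vanishing variance. Under Assumption 1 it is therefore $o_{\mathsf P}(n^{-1/2})$, so the BvM property implies asymptotic coverage $1-\alpha$. Lemma 3.1 also gives

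$$
\check\tau_\eta-\tau_0=-\mathcal R_\eta(\hat\gamma)+O_{\mathsf P}(n^{-1/2})=-V'(\lambda)/n+O_{\mathsf P}(n^{-1/2}). \tag{3.2}
$$

### 3.3 A Lower Bound for Arbitrary Priors

Let $A=10+9\max\{s_m,s_\pi\}/p$, and consider a sequence $L_n$ with

$$
L_n\to\infty,\qquad L_n=n^{o(1)},\qquad \Delta_n/L_n^A\to\infty. \tag{3.3}
$$

Such a sequence exists whenever $\Delta_n\to\infty$. Define

$$
\beta_n=\frac{\Delta_n}{\sqrt n\,L_n^A},\qquad 
\mathcal A_n=\big\{\|\eta\|_\infty\le L_n,\ \ \|\eta-\eta_0\|_2\vee\|\eta-\eta_0\|_n\le L_n\varepsilon_n\big\}.
$$

Then $\sqrt n\beta_n\to\infty$, and $\mathcal A_n$ is the event that the draw fits the regression at a nearly minimax rate.

**Theorem 3.2.** *Let Assumption 1 and (3.3) hold. Suppose that $\Pi$ is chosen, by any data-dependent rule, from a deterministic list of at most $\exp(\sqrt{k_n})$ priors. Let $\theta_*\in\Theta$ be smooth, with Riesz representer $\gamma_*$. Then there are smooth $\theta_n\in\Theta$ with $\theta_n\to\theta_*$ such that*

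$$
\mathsf P_{\theta_n}\big(\mathcal A_n,\ \ |\mathcal R_\eta(\gamma_*)|\le\beta_n,\ \ |\check\tau_\eta-\tau_0|\le\beta_n\big)\to0 .
$$

**Remark 3.1** (The residual condition). Take $\pi_*\equiv1/2$, so that $\gamma_*=2(2d-1)$. The middle event then says only that the fit approximately reproduces $\mathbb P_n[(2D-1)Y]$. We verify it for Gaussian priors in Lemma B.3. It also holds w.h.p. if $W$ contains an independent term $\vartheta(2d-1)$, where $\vartheta$ has density proportional to $\exp(-\sqrt{1+\vartheta^2})$. This follows by applying the integration by parts (A.1) to $\vartheta$. For all such priors, a nearly minimax fit and root-$n$ accuracy for the ATE cannot both hold uniformly under (3.3).

The dependence on $\sigma_n$ and $q$ is attained by every prior that satisfies Assumption 2.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and put $u_n=(\kappa_n^2k_n)^{1-1/q}/(\sqrt n\sigma_n)$. Then $\sqrt n(\check\tau_\eta-\tau_0)=O_{\mathsf P}(1+u_n)$. If $u_n\to0$, the BvM property holds at every $\theta\in\Theta$.*

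## 4 Illustration using Gaussian Process Priors

For Gaussian priors, the side conditions of Theorem 3.2 can be verified, and both terms of $\Delta_n$ are attained.

**Assumption 3** (Gaussian prior). We have $s_m>p/2$. The process $W$ is centered Gaussian and satisfies Assumption 2(i). For some $t>0$, $\sqrt n\,\bar\varepsilon_n^{\,1+2t/p}\,\mathbb E\|W\|_{\mathcal C^t}\lesssim1$.

**Theorem 4.1.** *Let Assumptions 1 and 3 hold.*

*(i) We have $\sqrt n(\check\tau_\eta-\tau_0)=O_{\mathsf P}(1+\kappa_n^2\Delta_n)$. If $\kappa_n^2\Delta_n\to0$ and $n\sigma_n^2\to\infty$, the BvM property holds at every $\theta\in\Theta$.*

*(ii) Let $L_n$ satisfy (3.3) and $L_n/\kappa_n\to\infty$. Then, for each $\alpha\in(0,1)$,*

$$
\inf_{\theta\in\Theta}\mathsf P_\theta\big(\operatorname{dist}(\tau_0,\mathcal C_n(\alpha))\le\beta_n/4\big)\to0 .
$$

*For every fixed $\theta$ in a dense $G_\delta$ subset of $\Theta^\circ$, the same probability has limit inferior zero.*

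The last statement matters because the theorems of BLY are pointwise in the distribution. We say that *coverage collapses* when both conclusions of (ii) hold for some such $L_n$.

**Proposition 4.1.** *Let $s_m>p/2$. Assumption 3 holds if $W(0,\cdot)$ and $W(1,\cdot)$ are independent copies of either of the following processes.*

*(a) The squared exponential process of BLY, with covariance $\exp(-a_n^2|x-x'|^2)$ and $a_n\asymp k_n^{1/p}(\log n)^{-(1+p)/(2s_m+p)}$. Here $\kappa_n\asymp(\log n)^{s_m(1+p)/(2s_m+p)}$.*

*(b) The Matérn process with spectral density $(1+|\xi|^2)^{-s_m-p/2}$. Here $\kappa_n$ is constant.*

**Corollary 4.1.** *Let Assumption 1 hold, let $s_\pi<p/2<s_m$, and use either prior of Proposition 4.1.*

*(i) Let $q=2$ and $\sigma_n=n^{-b}$, with $0\le b\le1/2$. The BvM property holds throughout $\Theta$ if $b<s_m/(2s_m+p)$, and coverage collapses if $b>s_m/(2s_m+p)$. For the Matérn prior and general $\sigma_n$, the respective conditions are $\sigma_n/\varepsilon_n\to\infty$ and $\sigma_n/\varepsilon_n\to0$.*

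*(ii) At the default scale, the BvM property holds throughout $\Theta$ if $q=1$, and coverage collapses for every $q\in(1,2]$. For $q=2$, the upper and lower error bounds of Theorem 4.1 are both $n^{-(s_m+s_\pi)/(2s_m+p)+o(1)}$.*

**Remark 4.1** (Scope). For $p=4$, $s_m=6$ and $s_\pi=1$, which lie in the double robustness region, the default choice has a worst-case bias of $n^{1/16+o(1)}$ standard errors. Such slow growth is compatible with the favorable simulations of BLY. Our lower bounds do not apply to priors that undersmooth by a polynomial factor. They also leave open the default Gaussian choice when $s_m\le p/2<s_\pi$. Hyperparameters chosen on a grid by marginal likelihood fall under Theorem 3.2, but we have not verified its side conditions for that rule.

## Appendix A. Proofs of Main Results

Positive constants $c,C$ may change between occurrences. They may depend on $\theta_*$, but not on $n$, on the true parameter, or on the member of the list in Theorem 3.2.

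**Proof of Lemma 3.1.** Put $G_n=\sqrt n\sum_i(M_i-1/n)\bar m_\eta(X_i)$. The first equality rearranges the definitions. The Dirichlet covariance formula gives $n\operatorname{Var}(\sum_iM_ix_i)\le n^{-1}\sum_ix_i^2$, which proves the claims about $G_n$.

Given $W$ and the data, $\lambda$ has density proportional to $e^{-H}$, where $H(\lambda)=V(\lambda)-\ell_n(W+\lambda\hat\gamma)$. Set

$$
S_n=\frac{H'(\lambda)}{\sqrt n}=\frac{V'(\lambda)}{\sqrt n}-\sqrt n\,\mathcal R_\eta(\hat\gamma),\qquad 
J_n=\frac{H''(\lambda)}n=\mathbb P_n[\hat\gamma^2m_\eta(1-m_\eta)]+\frac{V''(\lambda)}n .
$$

The density decays exponentially and $H'$ grows at most linearly. For any $f$ with bounded continuous derivative, integration by parts therefore gives

$$
\mathbb E[S_nf(S_n)\mid Z^{(n)}]=\mathbb E[J_nf'(S_n)\mid Z^{(n)}]. \tag{A.1}
$$

Take $f(s)=1$ and $f(s)=s$, and use (2.1). ∎

**Proof of Theorem 3.1.** The assumptions give $\hat\sigma\asymp\sigma_n$ w.h.p. They also give $\mathbb E[|J_n-\mathrm v_1|\mid Z^{(n)}]=o_{\mathsf P}(1)$, where $\mathrm v_1=P_0[\gamma_0^2m_0(1-m_0)]$. Let $\varphi_n$ be the posterior characteristic function of $S_n$. Applying (A.1) to $f(s)=e^{its}$ yields

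$$
|\varphi_n'(t)+t\mathrm v_1\varphi_n(t)|\le|t|\,\mathbb E[|J_n-\mathrm v_1|\mid Z^{(n)}].
$$

Multiply by $e^{\mathrm v_1t^2/2}$ and integrate. This shows that $\varphi_n(t)\to e^{-\mathrm v_1t^2/2}$ in probability.

By (3.1) and the Dirichlet variance bound, $G_n$ differs by $o_{\mathsf P}(1)$ from

$$
\frac{n^{-1/2}\sum_i(e_i-1)(\bar m_0(X_i)-\mathbb P_n\bar m_0)}{n^{-1}\sum_ie_i}.
$$

Given the data, this variable is independent of $S_n$. By Lindeberg's theorem, its law converges to $N(0,\operatorname{Var}\bar m_0(X))$. The two variances add up to $\mathrm v_0$, so Lemma 3.1 gives the first claim. If $q=1$, then $|V'|\le1/\hat\sigma=o_{\mathsf P}(\sqrt n)$. ∎

**Proof of Theorem 3.2.** We omit the subscript $n$ from $k,\varepsilon$ and $L$.

*Step 1: Construction.* Put $a=2+3\max\{s_m,s_\pi\}/p$, so that $A=3a+4$. Define

$$
K=\lceil(L^3k)^{1/p}\rceil^p,\quad \rho=\frac{\varepsilon}{L^a},\quad \delta=\frac{\Delta_n}{\sqrt k\,L^{2a+3}},\quad T=n\rho^2,\quad \Lambda=\sigma_nT^{1/q}.
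$$

Note that $\Delta_n/\sqrt k=\min\{k^{-s_\pi/p},\ \varepsilon/(\sigma_nk^{1/q})\}$ and $k\ge T=k^{1-o(1)}$. Hence

$$
\delta L^2\varepsilon^2\le\rho^2/L,\qquad \Lambda\delta L\varepsilon\le\rho^2/L,\qquad \rho\delta=L\beta_n,\qquad r_nL\varepsilon=o(\rho\delta). \tag{A.2}
$$

The last relation uses $r_n\varepsilon=o(n^{-1/2})$. In particular, $\Lambda\delta=o(\rho)$, $r_n=o(\delta)$ and $n\delta\to\infty$.

Divide $[0,1]^p$ into $K$ equal cubes. Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^p$. Let $\psi_j$ be its copy, of the same height, on cube $j$. For $\omega\in\{-1,1\}^K$, define the true parameter $\theta_\omega$ by

$$
h_\omega=\sum_j\omega_j\psi_j,\qquad \eta_0(d,x)=\eta_*(d,x)+\rho h_\omega(x),\qquad \pi_0=\pi_*+\delta h_\omega .
$$

Since $\|h_\omega\|_{\mathcal C^s}\lesssim K^{s/p}$ and $\varepsilon=k^{-s_m/p}$, we have $\theta_\omega\to\theta_*$ uniformly in $\omega$. Thus $\theta_\omega\in\Theta$ for large $n$. Draw $\omega$ uniformly. It suffices to show that the probability in the theorem tends to zero on average over $\omega$.

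*Step 2: Large multipliers.* If $|\lambda|>\Lambda$, then (2.1), (A.2) and $\hat\sigma\le\sigma_n$ give

$$
|V'(\lambda)|/n\ge\rho^2/(2\Lambda)\ge\rho\delta=L\beta_n
$$

for large $n$. By (3.2), the event $\{|\lambda|>\Lambda,\ |\check\tau_\eta-\tau_0|\le\beta_n\}$ has vanishing probability.

*Step 3: Small multipliers.* We work on $\mathcal A_n\cap\{|\lambda|\le\Lambda\}$ and discard events of vanishing probability. Write $m_*=\Psi(\eta_*)$. Lemma B.1 gives

$$
\mathbb P_n[h_\omega\gamma_*^2(m_\eta-m_*)]=o(\rho).
$$

On the other hand, $\gamma_*^2\ge1$ and $\int h_\omega^2=\int\psi^2$, so

$$
\mathbb P_n[h_\omega\gamma_*^2(m_0-m_*)]\ge c\rho\,\mathbb P_nh_\omega^2\ge c\rho .
$$

In both arms, $\gamma_*-\hat\gamma=\delta h_\omega\gamma_*^2+O_{\mathsf P}(\delta^2+r_n)$ uniformly in $x$. Therefore

$$
\mathcal R_\eta(\gamma_*)-\mathcal R_\eta(\hat\gamma)
=\mathbb P_n[(\gamma_*-\hat\gamma)(Y-m_0)]+\delta\,\mathbb P_n[h_\omega\gamma_*^2(m_0-m_\eta)]+O_{\mathsf P}\big((\delta^2+r_n)L\varepsilon\big).
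$$

The first term is centered given the pilots and is $O_{\mathsf P}(\delta/\sqrt n)=o_{\mathsf P}(\rho\delta)$. The last term is $o_{\mathsf P}(\rho\delta)$ by (A.2). The middle term is at least $c\rho\delta$.

If also $|\mathcal R_\eta(\gamma_*)|\le\beta_n=\rho\delta/L$, it follows that $-\mathcal R_\eta(\hat\gamma)\ge c\rho\delta$. Then (3.2) gives $\check\tau_\eta-\tau_0\ge cL\beta_n>\beta_n$. ∎

**Proof of Theorem 3.3.** Lemma B.2 and (2.1) give (3.1) and $V'(\lambda)/\sqrt n=O_{\mathsf P}(u_n)$. Moreover, $u_n\to0$ implies $n\sigma_n^2\to\infty$. Apply (3.2) and Theorem 3.1. ∎

**Proof of Theorem 4.1.** By Lemma B.3, all of Assumption 2 holds. Combining the preceding proof with Lemma B.3(b) gives

$$
V'(\lambda)/\sqrt n=O_{\mathsf P}\big(\kappa_n^2\Delta_n+1/(\sqrt n\sigma_n)\big)+o_{\mathsf P}(1).
$$

Part (i) follows from (3.2) and Theorem 3.1.

For (ii), Lemma B.3(c) shows that $\eta$ is bounded w.h.p., and then $|\eta-\eta_0|\le C|m_\eta-m_0|$. By Lemma B.2 and $L_n/\kappa_n\to\infty$, the event $\mathcal A_n$ holds w.h.p. So does $|\mathcal R_\eta(\gamma_*)|\le\beta_n$, by Lemma B.3(a). Define

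$$
F_n(\theta)=\mathbb E_\theta\big(1-|\check\tau_\eta-\tau_0|/\beta_n\big)_+ .
$$

Theorem 3.2 now provides, for every smooth $\theta_*$, smooth points $\theta_n\to\theta_*$ with $F_n(\theta_n)\to0$.

Let $b_n=\mathbb E[V'(\lambda)\mid Z^{(n)}]/n$. Lemma B.3(d) and (3.2) give $\check\tau_\eta=\tau_0-b_n+O_{\mathsf P}(n^{-1/2})$. By Markov's inequality, both endpoints of $\mathcal C_n(\alpha)$ have the same expansion. Along any sequence on which $F_n\to0$, we therefore have $|b_n|\ge\beta_n/3$ and $\operatorname{dist}(\tau_0,\mathcal C_n(\alpha))>\beta_n/4$ with probability tending to one. This proves the first claim.

Each $F_n$ is continuous on $\Theta$. Indeed, $\tau_0$ is continuous in $\theta$, and the laws of the finite samples are continuous in total variation. With oracle pilots, the posterior expectation given the sample is also continuous, by dominated convergence. Hence the sets

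$$
\bigcup_{n\ge j}\{\theta\in\Theta^\circ:F_n(\theta)<1/j\},\qquad j\ge1,
$$

are open. They are dense, because the closure of each contains every smooth point. By Baire's theorem, their intersection is a dense $G_\delta$. At each of its points, $F_n\to0$ along a subsequence. ∎

**Proof of Proposition 4.1.** It suffices to treat one arm. If $h$ lies in the reproducing kernel Hilbert space $\mathbb H$ and $\|h-f\|_\infty\le r$, the Cameron–Martin formula gives

$$
\Pi(\|W-f\|_\infty<2r)\ge e^{-\|h\|_{\mathbb H}^2/2}\,\Pi(\|W\|_\infty<r).
$$

(a) We use Lemmas 4.3 and 4.6 of van der Vaart and van Zanten (2009). For $f$ in a bounded subset of $\mathcal C^{s_m}$, their construction gives $h$ with $\|h-f\|_\infty\lesssim a_n^{-s_m}$ and $\|h\|_{\mathbb H}^2\lesssim a_n^p$. For small $r$, $-\log\Pi(\|W\|_\infty<r)\lesssim a_n^p\log^{1+p}(a_n/r)$. These bounds give Assumption 2(i) with $\bar\varepsilon_n=Ca_n^{-s_m}$.

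The unscaled process is stationary with smooth paths, so $\mathbb E\|W\|_{\mathcal C^t}\lesssim a_n^{t+p}$ for integer $t$. The expression in Assumption 3 is thus at most $Cn^2(k_n\bar\varepsilon_n^2)^{t/p}$. Since $s_m>p/2$, we have $k_n\bar\varepsilon_n^2\lesssim n^{-c}$, and a large $t$ suffices.

(b) Here $\mathbb H$ is the restriction of the Sobolev space $H^{s_m+p/2}(\mathbb R^p)$, the paths lie in $\mathcal C^t$ for $t<s_m$, and $-\log\Pi(\|W\|_\infty<r)\lesssim r^{-p/s_m}$ (van der Vaart and van Zanten, 2011).

For $f\in\mathcal C^s$, truncate the Littlewood–Paley series of a compactly supported extension at frequency $k_n^{1/p}$. For every $t>s$, the resulting function $f_n$ satisfies

$$
\|f-f_n\|_\infty\lesssim k_n^{-s/p}\|f\|_{\mathcal C^s},\qquad 
\|f_n\|_{\mathcal C^t}+\|f_n\|_{H^t}\lesssim k_n^{(t-s)/p}\|f\|_{\mathcal C^s}. \tag{A.3}
$$

Taking $s=s_m$ and $t=s_m+p/2$ gives Assumption 2(i) with $\bar\varepsilon_n=C\varepsilon_n$. Assumption 3 holds with $t=p/2$, by Fernique's theorem and $\sqrt n\varepsilon_n^2\to0$. ∎

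**Proof of Corollary 4.1.** The first term of $\Delta_n$ grows polynomially. The second equals $\varepsilon_n/\sigma_n$ when $q=2$, and $k_n^{1-1/q}/\log n$ at the default scale. The case $q=1$ follows from Theorem 3.3. The other cases follow from Theorem 4.1, with $L_n=\kappa_n\log n$, or with a sufficiently slowly growing $L_n$ for the Matérn prior. ∎

## Appendix B. Key Lemmas

The first lemma compares the posterior with a reference measure that does not use the propensity perturbation.

**Lemma B.1.** *Consider the construction in the proof of Theorem 3.2, with $\omega$ uniform. Outside an event of vanishing probability, $\mathcal A_n\cap\{|\lambda|\le\Lambda\}$ implies*

$$
\big|\mathbb P_n[h_\omega\gamma_*^2(m_\eta-m_*)]\big|\le C\rho L^{-1/4}.
$$

*Proof. Step 1: A subsample whose design is independent of $\omega$.* Generate $D_i=1\{U_i\le\pi_0(X_i)\}$ with independent uniform $U_i$. Let $I=\{i:|U_i-\pi_*(X_i)|\le\delta\}$ and let $J$ be its complement. Each index belongs to $I$ with probability $2\delta$, independently of $X_i$.

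For $i\in J$, we have $D_i=1\{U_i\le\pi_*(X_i)\}$. Thus $\mathcal G=(I,(D_i,X_i)_{i\in J})$ is independent of $\omega$. Given $\omega$, the pilots, $\mathcal G$ and $Y_J=(Y_i)_{i\in J}$, the observations in $I$ are i.i.d. with uniform covariates and conditional mean $m_0$.

Split $\ell_n=\ell_I+\ell_J$, and put $\|\phi\|_J^2=n^{-1}\sum_{i\in J}\phi(D_i,X_i)^2$. Consider three events:

- $E_1$: $|I|\le4n\delta$, and each cube contains at most $2n/K$ of the points $X_i$, $i\in J$.
- $E_2$: $\ell_J(\eta_0)-\ell_J(\eta_*)\le T$.
- $E_3$: $\|\hat\gamma-\gamma_*\|_\infty\le C\delta$ and $\big|\sum_{i\in J}[(\hat\gamma-\gamma_*)(Y-m_0)](Z_i)\big|\le n\delta\varepsilon$.

None of these events depends on the prior, and each has probability tending to one. For $E_1$, use Chernoff's bound and the polynomial growth of $n/K$. The variable in $E_2$ has conditional mean at most $T/8$ and conditional variance at most $T/4$. For $E_3$, use $r_n=o(\delta)$ and note that the sum is $O_{\mathsf P}(\sqrt n\delta)$.

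*Step 2: The reference measure.* Fix a prior $\Pi$ in the list. Write $v=W+\lambda\gamma_*$, and define

$$
\mathcal S=\{(W,\lambda):|\lambda|\le\Lambda,\ \|v\|_\infty\le2L,\ \|v-\eta_*\|_2\vee\|v-\eta_*\|_J\le2L\varepsilon\}.
$$

Let $\mu$ be the probability measure proportional to $1_{\mathcal S}\,e^{\ell_J(v)}\,\Pi(dW)\,d\lambda$. It depends only on $(\mathcal G,Y_J)$. If $\mathcal S$ is null, it also has posterior probability zero; we then set $\mu=0$ and have nothing to prove.

On $E_3$, we have $\|\eta-v\|_\infty\le C\Lambda\delta=o(\rho)$ whenever $|\lambda|\le\Lambda$. Hence $\mathcal A_n\cap\{|\lambda|\le\Lambda\}\subset\mathcal S$. Uniformly on $\mathcal S$, Taylor's formula and (A.2) give

$$
|\ell_J(\eta)-\ell_J(v)|\le n\Lambda\delta\varepsilon+Cn\Lambda\delta\|m_0-m_v\|_J+Cn\Lambda^2\delta^2\le Cn\Lambda\delta L\varepsilon\le T .
$$

On $E_3$ we also have $\hat\sigma\asymp\sigma_n$, so $0\le V\le CT$ on $\mathcal S$. Put $\Xi=\ell_I(\eta)-\ell_I(\eta_0)$. For every measurable $\mathcal D\subset\mathcal S$, we obtain

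$$
\Pi(\mathcal D\mid Z^{(n)})\le e^{CT}\,\frac{\int_{\mathcal D}e^\Xi\,d\mu}{\int e^\Xi\,d\mu}. \tag{B.1}
$$

*Step 3: The numerator.* Let

$$
c_j(v)=\frac1n\sum_{i\in J}[\psi_j\gamma_*^2(m_v-m_*)](D_i,X_i),\qquad 
\mathcal D_\omega=\Big\{(W,\lambda)\in\mathcal S:\Big|\sum_j\omega_jc_j(v)\Big|>\rho L^{-1/4}\Big\}.
$$

On $E_1$, the Cauchy–Schwarz inequality within each cube shows that, throughout $\mathcal S$,

$$
\sum_jc_j(v)^2\le\frac CK\|v-\eta_*\|_J^2\le\frac{CL^2\varepsilon^2}{K}\le\frac C{nL}.
$$

Let $Q$ be the law of $(\omega,\mathcal G,Y_J)$ obtained by generating $Y_J$ from $m_*$ instead of $m_0$. Under $Q$, the signs are independent of $(\mathcal G,Y_J)$. Fubini's theorem and Hoeffding's inequality give

$$
\mathbb E_Q[1_{E_1}\mu(\mathcal D_\omega)]\le2e^{-c\sqrt L\,T}.
$$

On $E_2$, the true law has density at most $e^T$ with respect to $Q$. For each fixed $(W,\lambda)$, the variable $e^\Xi$ has mean one given $\omega$, the pilots, $\mathcal G$ and $Y_J$. Consequently

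$$
\mathbb E\Big[1_{E_1\cap E_2}\int_{\mathcal D_\omega}e^\Xi\,d\mu\Big]\le2e^{T-c\sqrt L\,T}.
$$

By Markov's inequality, on $E_1\cap E_2$ this integral is at most $e^{-c\sqrt L\,T/2}$, apart from an event of probability at most $e^{-T}$.

*Step 4: The denominator.* Let $\xi_i$ be the $\mu$-average of the contribution of observation $i$ to $\Xi$. Jensen's inequality gives $\log\int e^\Xi d\mu\ge\sum_{i\in I}\xi_i$.

A single log likelihood ratio is at most $|\eta-\eta_0|$ in absolute value. Given $(D_i,X_i)$, its mean is at least $-(\eta-\eta_0)^2/8$. On $E_3$, every point of $\mathcal S$ satisfies $\|\eta-\eta_0\|_\infty\le3L$ and $\|\eta-\eta_0\|_2\le3L\varepsilon$. Given $\omega$, the pilots, $\mathcal G$ and $Y_J$, the $\xi_i$ are therefore independent, with

$$
|\xi_i|\le3L,\qquad \mathbb E\xi_i\ge-2L^2\varepsilon^2,\qquad \mathbb E\xi_i^2\le9L^2\varepsilon^2 .
$$

On $E_1$, (A.2) gives $|I|L^2\varepsilon^2\le4T/L$. By Bernstein's inequality, on $E_1\cap E_3$ the denominator is at least $e^{-T}$, apart from an event of probability at most $e^{-cT/L}$.

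*Step 5: Conclusion.* Since $T/L=k^{1-o(1)}$, we may take a union bound over the at most $e^{\sqrt k}$ priors. By (B.1), w.h.p. all the corresponding posteriors give $\mathcal D_\omega$ probability at most $e^{CT-c\sqrt L\,T}\to0$. This includes the selected posterior.

On $\mathcal A_n\cap\{|\lambda|\le\Lambda\}$ and outside $\mathcal D_\omega$, the indices in $J$ contribute at most $\rho L^{-1/4}+C\Lambda\delta$ to the average in the lemma. The indices in $I$ contribute at most

$$
C(|I|/n)^{1/2}\|\eta-\eta_*\|_n\le C\sqrt\delta\,L\varepsilon .
$$

By (A.2), the total is at most $C\rho L^{-1/4}$. ∎

The next lemma is a standard contraction argument. We include it to keep track of $\lambda$ and of uniformity.

**Lemma B.2.** *Let Assumptions 1 and 2 hold. There is $C_1$ such that any set of $(W,\lambda)$ with prior probability at most $e^{-C_1t_n}$ has posterior probability $o_{\mathsf P}(1)$. The set may depend on the pilots and on $(D_i,X_i)_{i\le n}$. Moreover, w.h.p.,*

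$$
|\lambda|\le C\hat\sigma t_n^{1/q},\qquad \|m_\eta-m_0\|_2^2+\frac1n\sum_{i,d}(m_\eta-m_0)^2(d,X_i)\le C\bar\varepsilon_n^2 .
$$

*Proof.* Condition on the pilots and the design, which fixes $\hat\sigma$. We may assume $\|\hat\gamma\|_\infty\le C$. The set $\{\|W-\eta_0\|_\infty<\bar\varepsilon_n,\ |\lambda|\le\bar\varepsilon_n\}$ has prior probability at least $c\bar\varepsilon_ne^{-t_n}$. The prior average of $\ell_n(\eta)-\ell_n(\eta_0)$ over this set has mean at least $-Ct_n$ and variance at most $Ct_n$. By the inequalities of Jensen and Chebyshev, the integrated likelihood ratio is at least $e^{-Ct_n}$ w.h.p.

Markov's inequality now gives the first claim. The bound on $\lambda$ follows, since $\{|\lambda|>u\hat\sigma\}$ has prior probability at most $Ce^{-u^q/q}$ for $u\ge1$.

We may also restrict $W$ to $\mathcal B_n$. The remaining functions $m_\eta$ have a uniform $C\bar\varepsilon_n$-net $\{m_j\}$ of size $e^{O(t_n)}$, with values in $[0,1]$. Since $\hat\sigma\le\sigma_n$, the net can be chosen to depend only on the pilots.

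Put $d_j=\|m_j-m_0\|_n$. For each $j$ with $d_j\ge M\bar\varepsilon_n$, consider the test that rejects when

$$
\mathbb P_n[(Y-m_0)(m_j-m_0)]\ge d_j^2/2 .
$$

For large $M$, Hoeffding's inequality bounds its error by $e^{-nd_j^2/8}$, both under $m_0$ and under any $m$ within $C\bar\varepsilon_n$ of $m_j$. Combining these tests with the bound on the integrated likelihood ratio gives $\|m_\eta-m_0\|_n\le C\bar\varepsilon_n$ w.h.p.

Finally, Bernstein's inequality, overlap and a union bound show that, w.h.p. and for all $j$,

$$
\|m_j-m_0\|_2^2\lesssim d_j^2+\bar\varepsilon_n^2,\qquad 
\frac1n\sum_{i,d}(m_j-m_0)^2(d,X_i)\lesssim\|m_j-m_0\|_2^2+\bar\varepsilon_n^2 .
$$

This transfers the bound to the other two norms. ∎

**Lemma B.3.** *Let Assumptions 1 and 3 hold. Then Assumption 2(ii) holds, and:*

*(a) $\mathcal R_\eta(\gamma_*)=O_{\mathsf P}(n^{-1/2})$ for each fixed smooth $\theta_*$.*

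*(b) $V'(\lambda)/\sqrt n=O_{\mathsf P}\big(\kappa_n^2k_n^{1/2-s_\pi/p}+1/(\sqrt n\sigma_n)\big)+o_{\mathsf P}(1)$.*

*(c) If $\Delta_n\ge1$, then $\|\eta\|_\infty\le C$ w.h.p.*

*(d) $\operatorname{Var}(V'(\lambda)\mid Z^{(n)})\le\hat\sigma^{-2}$.*

*Proof.* Assumption 2(i) at $f=0$ is a small ball bound. By Theorem 2.1 of van der Vaart and van Zanten (2008) and its proof, it implies Assumption 2(ii) with

$$
\mathcal B_n=\{g+e:\ \|g\|_{\mathbb H}\le C\sqrt{t_n},\ \|e\|_\infty\le\bar\varepsilon_n\}.
$$

Every ball in Assumption 2(i) has more prior mass than $\mathcal B_n^c$, so it meets $\mathcal B_n$. By homogeneity, each $f\in\mathcal C^{s_m}$ admits $g\in\mathbb H$ with

$$
\|f-g\|_\infty+\|g\|_{\mathbb H}/\sqrt n\le C\bar\varepsilon_n\|f\|_{\mathcal C^{s_m}}. \tag{B.2}
$$

For deterministic $g\in\mathbb H$, let $\zeta_g$ be the associated linear functional of $W$, which has prior law $N(0,\|g\|_{\mathbb H}^2)$. For $b\in\{0,1\}$, put

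$$
\Upsilon=n\mathcal R_\eta(g+b\hat\gamma)-\zeta_g-bV'(\lambda),\qquad 
\nu^2=n\|g+b\hat\gamma\|_n^2/4+\|g\|_{\mathbb H}^2+b/\hat\sigma^2 .
$$

Shift $(W,\lambda)$ by $u(g,b)$ in the normalizing integral of the posterior. The Cameron–Martin formula shows that

$$
\exp\big\{\ell_n(\eta+u(g+b\hat\gamma))-\ell_n(\eta)-u\zeta_g-u^2\|g\|_{\mathbb H}^2/2-V(\lambda+ub)+V(\lambda)\big\}
$$

has posterior mean one for every real $u$. By Taylor's formula, the exponent is at least $u\Upsilon-u^2\nu^2/2$. Thus $\Upsilon=O_{\mathsf P}(\nu)$. Lemma B.2 also gives

$$
\zeta_g=O_{\mathsf P}(\sqrt n\,\bar\varepsilon_n\|g\|_{\mathbb H}),\qquad \mathcal R_\eta(f)=O_{\mathsf P}(\bar\varepsilon_n\|f\|_\infty) \tag{B.3}
$$

for any bounded $f$ independent of the main sample.

(a) Apply (B.2) to $f=\gamma_*$ and take $b=0$. The bound on $\Upsilon$ and (B.3) give $\mathcal R_\eta(\gamma_*)=O_{\mathsf P}(n^{-1/2}+\bar\varepsilon_n^2)$. Since $s_m>p/2$, we have $\bar\varepsilon_n^2=o(n^{-1/2})$.

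(b) Put $z_n=\kappa_nk_n^{-(s_\pi\wedge s_m)/p}$. There is $g\in\mathbb H$ with $\|\gamma_0+g\|_\infty+\|g\|_{\mathbb H}/\sqrt n\le Cz_n$. If $s_\pi\ge s_m$, this is (B.2). Otherwise, first smooth $-\gamma_0$ by (A.3), with $s=s_\pi$ and $t=s_m$, and then apply (B.2). Taking $b=1$, we obtain

$$
V'(\lambda)=O_{\mathsf P}\big(n\bar\varepsilon_n(z_n+r_n)+1/\sigma_n\big).
$$

The claim follows because $\sqrt n\,\bar\varepsilon_nr_n\to0$ and $\kappa_n^2k_n^{1/2-s_m/p}\to0$.

(c) If $\Delta_n\ge1$, then $\sigma_n\le k_n^{1-1/q}/\sqrt n$. By Lemma B.2, $|\lambda|\le C\kappa_n^2k_n/\sqrt n\to0$ w.h.p. The same lemma and Chebyshev's inequality then show that, in each arm, $|W|\le C$ outside a set of volume at most $C\bar\varepsilon_n^2$.

Gaussian concentration gives $\Pi(\|W\|_{\mathcal C^t}>u\,\mathbb E\|W\|_{\mathcal C^t})\le Ce^{-cu^2}$. By Lemma B.2 and Assumption 3, $\|W\|_{\mathcal C^t}\le C\bar\varepsilon_n^{-2t/p}$ w.h.p.

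Partition $[0,1]^p$ into equal cubes whose volume is of order $\bar\varepsilon_n^2$ and at least twice that of the exceptional set. On each cube, $W$ is within a constant of a Taylor polynomial of degree less than $t$. That polynomial is bounded by a constant on at least half of the cube. The Remez inequality (Brudnyi and Ganzburg, 1973) then bounds it on the whole cube, at the cost of a factor depending only on $t$ and $p$. Hence $\|W\|_\infty\le C$.

(d) The marginal posterior density of $\lambda$ is proportional to $e^{-V-\Phi}$, where

$$
\Phi(\lambda)=-\log\int e^{\ell_n(w+\lambda\hat\gamma)}\,\Pi(dw).
$$

The function $\Phi$ is smooth. It is convex, because the integral involves a finite Gaussian vector and marginals of log-concave functions are log-concave. The variance inequality of Brascamp and Lieb (1976) and (2.1) give

$$
\operatorname{Var}(V'(\lambda)\mid Z^{(n)})\le\mathbb E\Big[\frac{(V'')^2}{V''+\Phi''}\,\Big|\,Z^{(n)}\Big]\le\hat\sigma^{-2}.\qquad∎
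$$
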